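# The Sample Complexity of Learning the Minmax Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to make a reinforcement learning agent safe is to penalise it for entering unsafe states. Nangue Tasse et al. (2023) call the smallest penalty that works for every task the *Minmax penalty*. They relate it to the diameter $D$ and controllability $C$ of the environment, and propose that agents learn it from experience. We determine how much experience this takes. We consider environments with $S$ states and $A$ actions in which every policy terminates, task rewards in $[-1,1]$, and learners that know $D$ and $C$ and have a simulator. Assume $S\ge600$, $2\le A\le2^S$, $D\ge20$ and $C\le1/10$. For $\varepsilon\le D/100$, the minimax number of samples for learning the penalty within a factor $1+\varepsilon$ is

$$\frac{S^2AD^2}{C\varepsilon^2}+\frac{SD}{C^2}\Big(A+\frac1{\varepsilon^2}\Big),$$

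up to a constant on the first term and one logarithm on the second. For $\varepsilon\ge4D$ the quadratic term disappears. So even a coarse estimate of this one number has the same $S^2A$ cost as learning the whole transition model, although all safe policies can be identified at a cost nearly linear in $SA$.

## 1 Introduction

Reinforcement learning (RL) agents are often kept away from unsafe states by a penalty in the reward function. A weak penalty leaves unsafe policies optimal, and a needlessly strong one can slow learning. Nangue Tasse et al. (2023) therefore ask for the weakest penalty under which optimal policies minimise the probability of failure, whatever the task. Their paper, ROSARL, gives a closed form, of size $2D/C$ for rewards in $[-1,1]$, and a model-free procedure for estimating the penalty.

The closed form is sufficient. It is also presented as exact, but Section 3 shows that it can be too large by a factor of $D$. This leaves room for an agent to learn something much better. The question we study is how many transitions it must observe to do so.

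For environments in which every policy terminates, and the parameter ranges in the abstract, we make three contributions.

1. **A lower bound.** Every learner needs $\Omega(S^2AD^2/(C\varepsilon^2))$ samples to reach a factor $1+\varepsilon$ with $\varepsilon\le D/100$. This holds with unlimited computation, and even if the learner is told which actions are safe.
2. **A matching estimator.** We attain this term up to a constant, and determine the remaining terms up to one logarithm. Once $\varepsilon\ge4D$, the cost falls to nearly linear in $SA$.
3. **A barrier for value-based estimates.** An estimator that sees only optimal action values, to a fixed accuracy, must solve a number of tasks exponential in $S$ when $D$ is fixed and $\varepsilon\le D/4$.

We know of no earlier sample complexity bounds for the Minmax penalty.

## 2 Background

An *environment* $P$ has a set $\mathcal S$ of $S$ internal states, $A$ actions, and two absorbing states, $\mathsf{goal}$ and $\mathsf{fail}$. The *row* $P_{sa}$ is the law of the next state, and $P_{sa}h$ is the expectation of $h$ under it. Policies are deterministic and stationary. We assume that every policy is *proper*, meaning that it is absorbed almost surely from every state.

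Returns are undiscounted, and value functions vanish at absorbing states. We use the following facts (Bertsekas and Tsitsiklis, 1991). For any reward and any non-empty sets of allowed actions, the Bellman equation has a unique solution. This solution is the optimal value, and a policy is optimal at all states exactly when it is greedy for it.

Let $w^\pi(s)$ be the probability that $\pi$ ends in $\mathsf{goal}$ from $s$, with $w^\pi(\mathsf{goal})=1$ and $w^\pi(\mathsf{fail})=0$. Put $w=\max_\pi w^\pi$. A policy is *safe* if $w^\pi=w$.

A *task* is a reward function $R(s,a,s')\in[-1,1]$. Under a *penalty* $\lambda$, the reward for entering $\mathsf{fail}$ is replaced by $-\lambda$. Write $m(s,a)=1-P_{sa}(\mathsf{fail})$. A task affects values only through

$$r(s,a)=\sum_{s'\ne\mathsf{fail}}P_{sa}(s')R(s,a,s'),$$

and $r$ ranges over all functions with $|r|\le m$.

## 3 Learning the Minmax Penalty

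We use the quantities of ROSARL, and write penalties as positive numbers.

**Definition 1 (Diameter and Controllability).** The class $\mathcal M=\mathcal M(S,A,D,C)$ consists of the environments in which

- every policy is absorbed within $D$ steps in expectation from every state, and
- any two policies satisfy $w^\pi=w^{\pi'}$ or $\|w^\pi-w^{\pi'}\|_\infty\ge C$.

Controllability here ignores tied policies, as in the chain-walk example of ROSARL. If ties were forbidden, there would be only one safe policy for all tasks.

**Definition 2 (Minmax Penalty).** The Minmax penalty $\lambda^*(P)$ is the least $\lambda\ge1$ such that, for every task and every penalty above $\lambda$, all optimal policies are safe.

To evaluate it, define the *gap* $\Delta(s,a)=w(s)-P_{sa}w\ge0$. Call an action *safe* if its gap is zero and *risky* otherwise. Let $V_r$ be the optimal value for $r$ when only safe actions are allowed. The *gain* of a risky pair is the largest advantage that a task can give it:

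$$G(s,a)=\max_{|r|\le m}\big[r(s,a)+P_{sa}V_r-V_r(s)\big].$$

**Lemma 1 (Basic Bounds).** Let $P\in\mathcal M$. Then

$$\lambda^*=\max\Big\{1,\ \max_{(s,a)\text{ risky}}\frac{G(s,a)}{\Delta(s,a)}\Big\}\le\frac{2D}C .$$

For a risky pair, put $M(s,a)=\max\{m(s,a),\min_{a'\text{ safe}}m(s,a')\}$. Then $C\le M\le G\le2(D+1)M$.

To see what there is to learn, consider the *fork*. It has a start state and several *slow* states. Each slow state stays put with probability $1-1/D$ and otherwise moves to $\mathsf{goal}$. At the start state:

- action 1 moves with probability $1/2$ to a slow state drawn from $q$, and otherwise to $\mathsf{goal}$;
- action 2 moves with probability $1/2$ to a slow state drawn from $p$, fails with probability $C$, and otherwise moves to $\mathsf{goal}$.

A task can give each slow state any value in $[-D,D]$, so Lemma 1 gives

$$\lambda^*=\frac{2-C+\frac D2\|p-q\|_1}{C}.\tag{1}$$

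With $D$ and $C$ fixed, this ranges from about $2/C$ to about $D/C$. In particular, the exactness claim in Theorem 1(ii) of ROSARL does not hold.

**Definition 3 (Sample Complexity).** A learner knows $S,A,D,C$ and $\varepsilon$. It adaptively chooses pairs $(s,a)$, receives independent samples from $P_{sa}$, and outputs $\hat\lambda$. It is *$\varepsilon$-accurate* if, for every $P\in\mathcal M$,

$$\Pr\big[\lambda^*\le\hat\lambda\le(1+\varepsilon)\lambda^*\big]\ge9/10 .$$

Let $N(\varepsilon)$ be the infimum, over such learners, of the worst-case expected number of samples.

An agent that interacts online while solving a fixed task is a special case, so our lower bounds also apply to it.

**Theorem 1 (Sample Complexity).** Let $S\ge600$, $2\le A\le2^S$, $D\ge20$ and $0<C\le1/10$. Put

$$F=\frac{S^2AD^2}{C\varepsilon^2},\qquad H=\frac{SD}{C^2}\Big(A+\frac1{\varepsilon^2}\Big).$$

There are absolute constants $c,c'>0$ such that:

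1. if $0<\varepsilon\le D/100$, then $c\,(F+H)\le N(\varepsilon)\le c'\,(F+H\log(SA))$;
2. if $4D\le\varepsilon\le D/C$, then $c\,SAD/C^2\le N(\varepsilon)\le c'\,SAD\log(SA)/C^2$;
3. if $\varepsilon\ge2D/C$, then $N(\varepsilon)=0$.

We keep these parameter ranges for the rest of the paper. All proofs are in Appendix A.

In the first regime, Theorem 1 gives $N(\varepsilon)=\Theta(F)$ with absolute constants once $S$ is large relative to the other parameters. It also shows an abrupt transition. At $\varepsilon=D/100$ the cost is still at least of order $S^2A/C$. Relaxing $\varepsilon$ by a further constant factor removes this term entirely.

## 4 Estimating the Minmax Penalty

An error in a row changes a Bellman backup by up to $D$ times that error, and such changes usually accumulate over another $D$ steps. The Minmax penalty avoids the accumulation. It is a worst case over tasks, so an error in the dynamics can be moved into the task reward.

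**Lemma 2 (Stability).** Let $P,P'\in\mathcal M$ have the same safe actions, with gains $G,G'$. Suppose that for every pair, with $m=m(s,a)$ computed in $P$,

$$\sum_{s'\ne\mathsf{fail}}|P'_{sa}(s')-P_{sa}(s')|\le\xi\,\big(m+C(1-m)\big).$$

Then $G'\le(1+3(D+1)\xi)\,G$ at every risky pair.

The gaps can be learned without an accurate model.

**Lemma 3 (Learning the Gaps).** For $P\in\mathcal M$ and $0<\alpha\le1$, an expected

$$O\Big(SD\log(SA)\Big[\frac A{C^2}+\frac A{\alpha^2}+\frac1{\alpha^2C^2}\Big]\Big)$$

samples suffice to find $\hat\Delta$ such that, with probability at least $19/20$,

$$\Delta/(1+\alpha)\le\hat\Delta\le(1+\alpha)\Delta\quad\text{at every pair.}\tag{2}$$

Taking $\alpha=1$ identifies all safe actions, and hence all safe policies, with $O(SAD\log(SA)/C^2)$ samples. Our estimator combines the two lemmas and returns the largest penalty consistent with the data.

> **Algorithm 1: Upper confidence estimate of the Minmax penalty**
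>
> 1. Set $\alpha=\min\{\varepsilon,1\}/10$ and obtain $\hat\Delta$ from Lemma 3.
> 2. If $\varepsilon<4D$, let $\mathcal B$ contain all subsets of $\mathcal S\cup\{\mathsf{goal}\}$, and set $\zeta=\varepsilon/(36(D+1))$. Otherwise let $\mathcal B$ contain only $\mathcal S\cup\{\mathsf{goal}\}$, and set $\zeta=1/10$.
> 3. Draw $\lceil4\log(40SA|\mathcal B|)/(\zeta^2C)\rceil$ samples from each row, giving empirical rows $\hat P_{sa}$.
> 4. Call $P'\in\mathcal M$ *consistent* if its gaps satisfy (2) and, for all $s,a$ and $B\in\mathcal B$,
> $$\Big|\sqrt{P'_{sa}(B)}-\sqrt{\hat P_{sa}(B)}\Big|\le\zeta\sqrt C/2.$$
> 5. Return the supremum of $\lambda^*(P')$ over consistent $P'$, or $2D/C$ if there is none.

## 5 Hard Environments

Equation (1) suggests a reduction from estimating an $\ell_1$ distance. That route cannot give Theorem 1, because a distance can be estimated to constant accuracy with $O(S/\log S)$ samples (Valiant and Valiant, 2011). We instead use the agent's later decisions to make the penalty depend on whether a system of parity equations can be satisfied.

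**Signed-graph environment.** Let $d=140$ and $n=\lfloor S/600\rfloor$. Fix a multigraph on $\{1,\dots,n\}$ with $dn$ edges $e=(i,j)$, loops allowed. It is chosen in Lemma 5. For $x,\sigma\in\{\pm1\}$, the environment has the following $283n$ states.

- A *slow state* $[i,x]$ stays put with probability $1-1/(D-1)$ and otherwise moves to $\mathsf{goal}$.
- A *vertex state* $[i]$ has actions $x=\pm1$. Action $x$ moves to $[i,x]$.
- An *edge state* $[e,\sigma]$, where $e=(i,j)$, has actions $x=\pm1$. Action $x$ moves to $[i,x]$ or $[j,\sigma x]$ with probability $1/2$ each.

Further actions at these states are duplicates. Given $\eta\in(0,1]$ and a sign vector $b\in\{\pm1\}^{dn}$, define two distributions:

| | $[e,\sigma]$ | $[i,x]$ | $[i]$ |
|---|---|---|---|
| $q$ | $\frac1{4dn}$ | $\frac{1-\eta/4}{4n}$ | $\frac\eta{8n}$ |
| $p_b$ | $\frac{1+\eta\sigma b_e}{4dn}$ | $\frac1{4n}$ | $0$ |

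The remaining states, at least $S/2$ of them, are *test states*. Fix $\mu\in[C,1/2]$. At a test state $s$:

- action 1 moves according to $q$ with probability $\mu$, moves to $\mathsf{goal}$ with probability $\mu$, and otherwise fails;
- each action $a\ne1$ has its own sign vector $b=b(s,a)$. It moves according to $p_b$ with probability $\mu$, moves to $\mathsf{goal}$ with probability $\mu-C$, and otherwise fails.

Whatever the signs, the diameter is exactly $D$ and the controllability is exactly $C$. The risky pairs are the test pairs with $a\ne1$, and each has gap $C$. Only the signs are unknown.

**Loop environment.** Each action stays at its state with probability $1-1/D$. Conditional on leaving, it reaches $\mathsf{goal}$ with probability $1/2-\delta(s,a)$ and otherwise fails. These environments give the terms that are linear in $S$.

### 5.1 Can the closed form be improved cheaply?

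In the signed-graph environment, a task acts as an assignment of signs to vertices, by favouring $[i,+1]$ or $[i,-1]$. A risky action has a large gain if some assignment $z$ satisfies all its equations $z_iz_j=b_e$. For random signs, the vertex states compensate the safe action under every task. A learner can tell these cases apart only by learning the signs around a cycle.

**Theorem 2 (No Cheap Improvement).** Let $D\ge50$. There are two finite families in $\mathcal M$, with $\lambda^*\le3/C$ on the first and $\lambda^*>D/(16C)$ on the second, such that identifying the family with probability $9/10$ takes $\Omega(S^2A)$ expected samples in the worst case. All their members have the same diameter, controllability and gaps, and admit a policy that never fails.

So a learner whose penalty is safe with probability $9/10$ needs $\Omega(S^2A)$ samples to reliably improve on $2D/C$ by a factor of 32. This is so even on environments where an improvement by $2D/3$ is available.

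### 5.2 Can value functions replace the model?

ROSARL reads its estimate off learned values. Consider a *value-based* estimator, whose only access to the environment is as follows. It adaptively submits a task and a penalty, and receives the optimal action-value function up to an error $\tau$ in each entry. It must succeed for every choice of these errors.

**Theorem 3 (Value-Based Estimators).** If $\varepsilon\le D/4$, an $\varepsilon$-accurate value-based estimator that makes at most $k$ queries has

$$k\ge\tfrac25\exp\big((S-2)\tau^2/(D+1)^2\big).$$

Learned values may still give a good penalty for the task at hand. The obstacle is the guarantee for all tasks.

## 6 Limitations

**Assumptions.** The upper bounds need every policy to be proper, and need known bounds $D$ and $C$. The lower bounds also hold for any larger class of environments. We treat only a symmetric reward range. Algorithm 1 is not claimed to be computationally efficient.

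**Remaining gaps.** We locate the transition only between $D/100$ and $4D$, and do not know whether the logarithm on $H$ is necessary. The constants are not optimised.

**Unavoidable failure.** The factor $1/C$ in $F$ uses states from which failure is likely under every policy. When failure can be avoided altogether, our construction gives $\Omega(S^2AD^2/\varepsilon^2)$.

## 7 Related Work

**Failure penalties.** The Minmax penalty, and the diameter and controllability used here, are due to Nangue Tasse et al. (2023). Nangue Tasse et al. (2026) develop the value-range penalty, learned while solving a given task. Thomas et al. (2021) and Massiani et al. (2023) give sufficient penalties for discounted problems with a bounded time to failure. The formula in Lemma 1 is the usual exact-penalty argument for linear programs (cf. Mangasarian and Meyer, 1979), and we claim no novelty for it.

**Learning with a simulator.** Rates linear in $SA$ are known for solving one discounted, shortest-path or constrained problem (Azar et al., 2013; Chen et al., 2023; Vaswani et al., 2022). Our loop environment adapts that of Azar et al., and Lemma 4 follows the bandit argument of Mannor and Tsitsiklis (2004). Moving a model error into the reward, as in Lemma 2, is also used in inverse RL (Metelli et al., 2021).

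**Reward-free RL.** Lower bounds of order $S^2A$ are known when the learner must later supply a good policy for every task (Jin et al., 2020; Ridel and Cohen, 2026). Those policies reveal much of the model. Our bound applies to a learner that outputs one number, or just one bit.

**Property testing.** Valiant and Valiant (2011) and Canonne et al. (2022) determine the cost of estimating and testing distances such as the one in (1). Comparing planted with random parity equations is a standard device (Bogdanov et al., 2002), and our planted signs follow the censored block model (Abbe et al., 2014). Lemma 5 is a discrepancy estimate in the style of Bilu and Linial (2006). Theorem 3 is a statistical-query argument (Kearns, 1998) on the paired perturbation of Paninski (2008). The new ingredient in Theorems 1 and 2 is the environment that turns satisfiability into a large gain while cancelling the effect of random signs under all tasks at once.

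## 8 Conclusion

For environments in which every policy terminates, we have determined the sample cost of learning the Minmax penalty, apart from one logarithm and a constant-factor window of accuracies. An estimate within a factor of order $D$ can be learned at nearly linear cost in $SA$. Anything substantially better costs order $S^2A$ in the worst case, and estimating the whole model is then optimal.

## A Proofs of Theoretical Results

### A.1 Basic bounds

Let $\pi_{sa}$ agree with $\pi$ except that it plays $a$ at $s$. Let $J_t$ be its expected number of visits to $s$ from state $t$, so that $J_t\le J_s$. Telescoping gives, for any reward $r$,

$$V^{\pi_{sa}}(t)-V^\pi(t)=J_t\,\big[r(s,a)+P_{sa}V^\pi-V^\pi(s)\big].\tag{3}$$

On internal states, $w^\pi$ is the value for the reward $P_{sa}(\mathsf{goal})$. Hence, if two policies differ only at $s$, their success probabilities differ most at $s$. For safe $\pi$, writing $J(s,a)=J_s$, we also get

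$$w(s)-w^{\pi_{sa}}(s)=J(s,a)\,\Delta(s,a).\tag{4}$$

By controllability, as $a$ varies with $s$ fixed, the numbers in (4) are either equal or at least $C$ apart. In particular, they are at least $C$ for risky actions.

**Proof of Lemma 1.** By telescoping, $w-w^\pi$ is the expected sum of the gaps along $\pi$. So $\pi$ is safe exactly when it uses only safe actions. Its penalised value is

$$V^\pi-\lambda(1-w^\pi)=\mathbb E^\pi\sum(r-\lambda\Delta)-\lambda(1-w).$$

The optimal policies are therefore those for the reward $r-\lambda\Delta$.

Suppose $\lambda\Delta>G$ at all risky pairs. Then for every task, $V_r$ solves the Bellman equation for $r-\lambda\Delta$, and only safe actions are greedy.

Suppose instead that $\lambda\Delta<G$ at some risky pair, and take a maximising $r$. If a safe policy were optimal, the optimal value would be $V_r$. But $V_r$ violates the Bellman equation at that pair. This proves the formula.

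For the bound $2D/C$, take a maximising $r$ and a safe $\pi$ with $V^\pi=V_r$. Then (3) gives $JG\le2D$, and (4) gives $J\Delta\ge C$.

Finally, let $m_0=\min_{a'\text{ safe}}m(s,a')$. Every safe $a'$ has $m(s,a')\ge P_{sa'}w=w(s)$, and $w(s)\ge C$ by (4). So $M\ge C$.

Since $|V_r|\le D$, every pair satisfies $|r+PV_r|\le(D+1)m$. Hence $G\le(D+1)(m(s,a)+m_0)\le2(D+1)M$.

For the remaining bound, give $(s,a)$ reward $m(s,a)$, give the safe actions at $s$ reward $-m_0$, and give all other pairs reward zero. Then $V_r(s)\le-m_0$, and $V_r(t)\ge V_r(s)$ for all $t$. So $P_{sa}V_r\ge m(s,a)V_r(s)$, and

$$G\ge m(s,a)+(1-m(s,a))\,m_0\ge M.\qquad\blacksquare$$

### A.2 Upper bounds

**Proof of Lemma 2.** Put $\kappa=(D+1)\xi$. Let $r$ attain $G'(s,a)$, and let $V$ be its optimal safe value in $P'$. Then $|V|\le D$.

Define $\tilde r=r+(P'-P)V$. Then $\tilde r+PV=r+P'V$ at every pair. So in $P$ we have $V_{\tilde r}=V$, and the advantage of $(s,a)$ is $G'(s,a)$. The hypothesis bounds both $|m'-m|$ and $|(P'-P)V|$, giving

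$$|\tilde r|\le(1+\kappa)m+\kappa C(1-m).$$

Write $\tilde r=(1+\kappa)r_1+r_2$ with $|r_1|\le m$ and $|r_2|\le\kappa C(1-m)$. Along any policy and after any first action, the expected sum of $1-m$ is a failure probability, so it is at most one. Dropping $r_2$ therefore changes every safe state value and action value by at most $\kappa C$. Since $G\ge C$,

$$G'\le(1+\kappa)G+2\kappa C\le(1+3\kappa)G.\qquad\blacksquare$$

**Proof of Lemma 3.** *Step 1: a test for safety.* Let $w_{sa}$ be the optimal success probability when only action $a$ is allowed at $s$. If $a$ is safe, then $w_{sa}=w$.

If $a$ is risky, then $u=w-w_{sa}\ge0$ has maximum at least $C$. For a safe $\pi$ and internal $t\ne s$, we have $u(t)\le P_{t\pi(t)}u$, and $u$ vanishes at absorbing states. So the maximum is attained at $s$, and $w(s)-w_{sa}(s)\ge C$.

It therefore suffices to estimate each $v\in\{w\}\cup\{w_{sa}\}_{s,a}$ within $C/5$.

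*Step 2: estimating these functions.* Put $\gamma=C/10$ and $L=\log(200S^2A^2)$. Draw $n_1=\lceil3DL/\gamma^2\rceil$ samples per row, giving a model $\bar P$. For a fixed positive function $h$, Markov's inequality applied to the product of the ratios $h(s')/P_{ta}h$ over the samples shows that

$$\bar P_{ta}\log h\le\log P_{ta}h+L/n_1\tag{5}$$

fails with probability at most $\exp(-L)$.

Let $T$ be the maximal expected absorption time, as a function of the state. Apply (5) at all rows to $D+T$, and to $1+\gamma v$ and $1+\gamma(1-v)$ for each $v$. These are at most $5S^2A^2$ inequalities, so all hold with probability at least $39/40$. Assume that they do.

We have $P_{ta}T\le T(t)-1$ and $0\le T\le D$. So under $\bar P$, the function $\log(D+T)$ has drift at most $-1/(2D)+L/n_1\le-1/(4D)$. Its range has length at most $\log2$. Hence every policy is absorbed under $\bar P$ within $4D\log2\le3D$ expected steps.

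Fix $v$. Every allowed action has $P_{ta}v\le v(t)$, so $\log(1+\gamma v)$ has drift at most $L/n_1$ under $\bar P$. Summing until absorption, the success probability $\bar w^\pi$ of any allowed policy satisfies

$$\bar w^\pi\log(1+\gamma)\le\log(1+\gamma v)+3DL/n_1\le\gamma v+\gamma^2 .$$

As $\log(1+\gamma)\ge\gamma-\gamma^2/2$, this gives $\bar w^\pi\le v+2\gamma$. The same argument for $1-v$, along a policy $\pi$ that attains $v$, gives $\bar w^\pi\ge v-2\gamma$. So the optimum in $\bar P$ is within $2\gamma=C/5$ of $v$. This identifies the safe actions, and we set $\hat\Delta=0$ on them.

*Step 3: the positive gaps.* Fix a policy $\pi$ that uses only actions declared safe. We estimate the terms of (4) from episodes of $\pi_{sa}$ started at $s$. Each episode costs at most $D$ expected samples, whether or not the earlier steps succeeded.

First use $O(\log(SA)/C^2)$ episodes per pair to estimate $w^{\pi_{sa}}(s)$ within $C/5$. This sorts the actions at $s$ into groups $k=0,1,\dots$ on which (4) is constant. Its value is zero on group 0 and at least $kC$ on group $k$.

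Next, for one action in each group, estimate the success probability within $\alpha C\max\{k,1\}/8$. By Hoeffding's inequality and $\sum k^{-2}<\infty$, this takes $O(A+\log(SA)/(\alpha C)^2)$ episodes per state. It gives each positive value of (4) to relative error $\alpha/4$.

Finally, the number of visits to $s$ is geometric, so its variance is at most $J(s,a)^2$. A median of means over $O(\log(SA)/\alpha^2)$ episodes per pair gives $J(s,a)$ to relative error $\alpha/4$.

With suitable constants, all estimates in this step hold together with probability at least $39/40$. Their ratios satisfy (2), because $(1+\alpha/4)/(1-\alpha/4)\le1+\alpha$. $\blacksquare$

**Proof of the upper bounds in Theorem 1.** Binary relative entropy satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. So Chernoff's bound, a union bound and Lemma 3 show that $P$ is consistent with probability at least $9/10$. On this event $\hat\lambda\ge\lambda^*(P)$. Moreover, every consistent $P'$ has the same safe actions as $P$, has $\Delta'\ge\Delta/(1+\alpha)^2$, and satisfies

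$$\Big|\sqrt{P'_{sa}(B)}-\sqrt{P_{sa}(B)}\Big|\le\zeta\sqrt C\qquad(B\in\mathcal B).\tag{6}$$

Suppose $\varepsilon<4D$. Then $\zeta\le1$. Since $m+C(1-m)\ge\max\{m,C\}$, inequality (6) gives

$$|P'_{sa}(B)-P_{sa}(B)|\le\zeta\sqrt C\,(2\sqrt m+\zeta\sqrt C)\le3\zeta\,(m+C(1-m)).$$

Lemma 2 therefore applies with $\xi=6\zeta$, and

$$\lambda^*(P')\le(1+\alpha)^2(1+\varepsilon/2)\,\lambda^*(P)\le(1+\varepsilon)\lambda^*(P).$$

As $A\le2^S$, line 3 of the algorithm costs $O(F)$. Line 1 costs $O(H\log(SA)+SAD\log(SA)/\varepsilon^2)$, and the last term is also $O(F)$.

Suppose $\varepsilon\ge4D$. Then (6) gives $\sqrt{M'}\le\sqrt M+\sqrt C/10\le1.1\sqrt M$ at risky pairs. By Lemma 1,

$$\lambda^*(P')\le2(D+1)(1.1)^4\lambda^*(P)\le4D\lambda^*(P).$$

The total cost is $O(SAD\log(SA)/C^2)$.

If $\varepsilon\ge2D/C$, output $2D/C$ without sampling. $\blacksquare$

### A.3 Lower bounds

Consider environments that are fixed except on $K$ disjoint *slots*. A slot is a set of state–action pairs that share one row. Each slot has two finitely supported priors $\nu_0,\nu_1$ on its row. An environment is *null* if every slot is in the support of its $\nu_0$. It is an *alternative* if one slot is in the support of $\nu_1$ and the others are in that of $\nu_0$.

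**Lemma 4 (Hidden Slot).** Let $t>0$. Suppose that, for every slot, the laws of $\lfloor t\rfloor$ samples from a row drawn from $\nu_0$ or from $\nu_1$ are within total variation distance $1/2$. Then any test that classifies each null and each alternative environment correctly with probability $9/10$ uses at least $Kt/10$ expected samples on some null environment.

**Proof.** Suppose not, and draw all slots independently from $\nu_0$. Some slot is then sampled fewer than $t/10$ times in expectation. Let $E$ be the event that the test samples this slot at most $t$ times and answers "null". Then $\Pr(E)\ge8/10$.

Now draw that slot from $\nu_1$ instead. The event $E$ depends only on the first $\lfloor t\rfloor$ samples of the slot, and on independent randomness whose law is unchanged. So $\Pr(E)\ge3/10$, contradicting correctness. $\blacksquare$

Call a sign vector $b$ *planted* if some $z\in\{\pm1\}^n$ has $b_e=z_iz_j$ for all edges $e=(i,j)$. Call it *frustrated* if

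$$\sum_{e=(i,j)}b_ex_ix_j\le\frac d2\sum_i|x_i|\qquad\text{for all }x\in\{-1,0,1\}^n.\tag{7}$$

Cycles below ignore orientation, and include loops and pairs of parallel edges.

**Lemma 5 (Choice of Graph).** Put $\rho=1/(40d)$. For every $n\ge1$ there is a multigraph with $dn$ edges such that, for uniformly random $b$,

$$\Pr[b\text{ is not frustrated}]+\sum_{\text{cycles }Z}\rho^{|Z|}\le1/10 .$$

**Proof.** Choose both ends of every edge independently and uniformly. Fix $x$ with $k\ge1$ non-zero entries, and define $\theta\ge1/2$ by $k/n=\exp(1-2\theta)$.

The terms on the left of (7) are independent and symmetric, and each is non-zero with probability $(k/n)^2$. By Chernoff's bound, (7) fails for $x$ with probability at most

$$\exp\Big(dk\Big[\frac kn(\cosh\theta-1)-\frac\theta2\Big]\Big).$$

With $y=\exp(-\theta)$, we have

$$\frac kn(\cosh\theta-1)=\frac{\exp(1)}2\,y(1-y)^2\le\frac{\exp(1)}8\,\theta\le\Big(\frac12-\frac17\Big)\theta,$$

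using $y(1-y)\le1/4$ and $1-y\le\theta$. The failure probability is thus at most $\exp(-20\theta k)$. There are $2^k\binom nk\le\exp(4\theta k)$ such vectors $x$. The total failure probability is at most $\sum_{k\ge1}\exp(-8k)<1/1000$.

There are at most $(2dn)^\ell$ sequences of $\ell$ distinct oriented edges. Each forms a closed walk with probability $n^{-\ell}$. So the expected cycle sum is at most $\sum_{\ell\ge1}(2d\rho)^\ell=1/19$. Averaging over the graph finishes the proof. $\blacksquare$

Fix such a graph, and write $\beta=4-C/\mu\in[3,4]$.

**Lemma 6 (Penalty Gap).** In the signed-graph environment, if all sign vectors are frustrated, then

$$\lambda^*\le\frac\mu C(\beta+\eta).$$

If at least one is planted, then

$$\lambda^*\ge\frac\mu C\Big(\beta+\frac{\eta(D-1)}8\Big).$$

**Proof.** Test states are never re-entered. Their safe action has $m=2\mu$, and their risky actions have $m=2\mu-C$. All actions elsewhere are safe and have $m=1$. So a risky pair with signs $b$ has

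$$\frac G\Delta=\frac\mu C\Big(\beta+\max_r\,(p_b-q)V_r\Big).$$

Fix a task, put $V=V_r$, and write $V[i,x]=u_i+xy_i$. From the table in Section 5,

$$\frac{(p_b-q)V}\eta=\frac1{4dn}\sum_eb_e\big(V[e,+1]-V[e,-1]\big)-\frac1{8n}\sum_i\big(V[i]-u_i\big).$$

Up to errors of at most 1, caused by the immediate rewards,

$$V[i]=u_i+|y_i|,\qquad V[e,\sigma]=\tfrac12\big(u_i+u_j+|y_i+\sigma y_j|\big).$$

For $h>0$, put $x^h_i=\operatorname{sgn}(y_i)\mathbf 1\{|y_i|>h\}$. Then $|y_i|=\int_0^\infty|x_i^h|\,\mathrm dh$, and

$$\tfrac12\big(|y_i+y_j|-|y_i-y_j|\big)=\operatorname{sgn}(y_iy_j)\min\{|y_i|,|y_j|\}=\int_0^\infty x^h_ix^h_j\,\mathrm dh .$$

Therefore

$$\frac{(p_b-q)V}\eta=\frac1{4dn}\int_0^\infty\Big[\sum_{e=(i,j)}b_ex_i^hx_j^h-\frac d2\sum_i|x^h_i|\Big]\mathrm dh+\mathrm{err},\tag{8}$$

where $|\mathrm{err}|\le\frac12+\frac18<1$. If $b$ is frustrated, the integrand is never positive. This proves the first bound.

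If $b$ is planted by $z$, give reward $xz_i$ at each slow state $[i,x]$ and zero at vertex and edge states. Then $y=(D-1)z$ and $\mathrm{err}=0$, so (8) equals $(D-1)/8$. $\blacksquare$

Let $\nu_0$ be the uniform law on frustrated sign vectors. Let $\nu_1$ be the law of the vector planted by a uniform $z$. We identify each with the corresponding prior on a risky row.

**Lemma 7 (Indistinguishability).** For $t=2dn\rho^2/(\mu\eta^2)$, the laws of $\lfloor t\rfloor$ samples under $\nu_0$ and $\nu_1$ are within total variation distance $1/10$.

**Proof.** Replacing $\nu_0$ by the uniform law on all sign vectors changes the distance by at most $\Pr[b\text{ is not frustrated}]$.

Condition on everything in the samples except the coordinate $\sigma$ of the edge states. The law of this information does not depend on $b$. Let $n_e$ count the samples at edge $e$. Each sample lands there with probability $\mu/(2dn)$. What remains at $e$ is a list of $n_e$ independent signs with mean $\eta b_e$.

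Let $\omega_e$ be the total variation distance between the two possible laws of this list. Their Hellinger affinity is $(1-\eta^2)^{n_e/2}$, so

$$\omega_e\le\sqrt{1-(1-\eta^2)^{n_e}}\le\eta\sqrt{n_e}.$$

The two laws have a common part of mass $1-\omega_e$. We may thus generate the lists by marking each edge independently with probability $\omega_e$, and consulting $b_e$ only for marked edges.

If the marked edges form a forest, their planted signs $z_iz_j$ are independent and uniform. The two conditional laws of the data then coincide. So the remaining distance is at most the probability that some cycle is fully marked.

For a cycle $Z$, the multinomial moment formula gives $\mathbb E\prod_{e\in Z}n_e\le(t\mu/(2dn))^{|Z|}$. By Jensen's inequality,

$$\mathbb E\prod_{e\in Z}\omega_e\le\Big(\frac{\eta^2t\mu}{2dn}\Big)^{|Z|/2}=\rho^{|Z|}.$$

Now sum over cycles and apply Lemma 5. $\blacksquare$

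Make each risky test pair a slot. Then $K\ge SA/4$ and $n\ge S/1200$. By Lemmas 4 and 7, telling null from alternative signed-graph environments takes

$$\Omega\big(S^2A/(\mu\eta^2)\big)\quad\text{expected samples.}\tag{9}$$

**Proof of the lower bounds in Theorem 1.** *The term $F$.* Let $\varepsilon\le D/100$ and $\eta=100\varepsilon/D$. Since $D\ge20$,

$$\frac{\eta(D-1)}8-\eta\ge\frac{\eta D}{16}>5\varepsilon\ge\varepsilon(\beta+\eta).$$

So the two bounds of Lemma 6 differ by a factor greater than $1+\varepsilon$. Thresholding the output of an $\varepsilon$-accurate learner then gives a test. Taking $\mu=C$ in (9) yields $N(\varepsilon)=\Omega(F)$. Taking $\mu=1/2$ yields the bound for avoidable failure stated in Section 6.

*The loop environment.* Suppose that at each state some action has $\delta(s,a)=0$, and all non-zero values at that state equal one number $\delta\in[C,3/10]$. The environment is then in $\mathcal M$. A risky pair has $\Delta=\delta/D$ and $G=2-(1+\delta)/D$, so

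$$G/\Delta=(2D-1)/\delta-1 .$$

Two rows with parameters $\delta,\delta'\in[0,3/10]$ have relative entropy at most $7(\delta-\delta')^2/D$. This follows from $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. By Pinsker's inequality, Lemma 4 applies with $t=D/(14(\delta-\delta')^2)$.

*The term $SAD/C^2$.* Make every pair a slot, with null value $\delta=0$ and alternative value $\delta=C$. The Minmax penalties are $1$ and $(2D-1)/C-1$. The latter exceeds $1+\varepsilon$ whenever $\varepsilon\le D/C$. So $N(\varepsilon)\ge SAD/(140C^2)$ in both of the first two regimes.

*The term $SD/(C\varepsilon)^2$.* If $\varepsilon>1$, the previous term dominates it. Otherwise let action 1 have $\delta=0$, and let the other actions at each state form one slot. Take null value $(1+2\varepsilon)C$ and alternative value $C$. The penalties differ by a factor of at least $1+2\varepsilon$. So $N(\varepsilon)\ge SD/(560C^2\varepsilon^2)$. $\blacksquare$

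**Proof of Theorem 2.** Take the null and alternative signed-graph environments with $\mu=1/2$ and $\eta=1$. Playing action 1 everywhere never fails. Lemma 6 gives the bounds on $\lambda^*$, and (9) gives the sample bound. $\blacksquare$

**Proof of Theorem 3.** Use the fork with slow states $[i,\pm1]$ for $i\le\ell=\lfloor(S-1)/2\rfloor$, and one unused slow state if needed. Extra actions at the start state copy action 1. Let $q$ be uniform on the $2\ell$ paired states.

In the null environment, $p=q$. In the alternative, $p$ is uniform on $\{[i,z_i]\}_{i\le\ell}$ for a uniformly random $z\in\{\pm1\}^\ell$. By (1), the penalties differ by a factor greater than $1+D/4$.

Fix a query. Only the value of action 2 at the start state depends on $z$. It differs from its null value by $\frac1{2\ell}\sum_iz_i\psi_i$, where the coefficients $\psi_i$ do not depend on $z$ and satisfy $|\psi_i|\le D+1$. By Hoeffding's inequality, this difference exceeds $\tau$ in absolute value with probability at most $2\exp(-2\ell\tau^2/(D+1)^2)$.

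Answer each query with the null values whenever they are within $\tau$ of the truth, and with the true values otherwise. Run the estimator in both environments with the same internal randomness. The queries of the null run do not depend on $z$. So the outputs differ with probability at most $2k\exp(-2\ell\tau^2/(D+1)^2)$. Accuracy forces them to differ with probability at least $8/10$. The claim follows from $2\ell\ge S-2$. $\blacksquare$
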